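# A SHORT PROOF OF THE EXISTENCE THEOREM FOR REGULAR GENERALIZED POLYNOMIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nghi, Tam and Tuan-Anh proved that a regular generalized polynomial variational inequality (GPVI) over a nonempty closed convex set has a nonempty compact solution set, provided that its two leading tensors have the same order or that the one of higher order is positive definite. We give a short proof of this theorem in full. The GPVI is rewritten as one continuous equation on the closed unit ball, and the hypotheses deform its boundary values into the identity without creating a zero. Existence and compactness then follow together. The proof uses Brouwer's fixed point theorem and elementary properties of projections. It needs no exceptional family of elements and no a priori estimate.

**Key words:** *generalized polynomial variational inequality, existence of solutions, recession cone, compactification, Brouwer's fixed point theorem*

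**Mathematics Subject Classification:** *90C33, 15A69*

---

## 1 Introduction

Variational inequalities give a common description of many optimization and equilibrium problems (see [1]). When their data are polynomial, solvability can often be read from the terms of highest degree.

Given polynomial maps $F,G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $K\subset\mathbb R^n$, the *generalized polynomial variational inequality* $\mathrm{GPVI}(F,G,K)$ asks for a point $x\in\mathbb R^n$ with

$$G(x)\in K\quad\text{and}\quad\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K.$$

We write $\mathrm{SOL}(F,G,K)$ for its solution set. Taking $G$ to be the identity gives the polynomial variational inequality [4]. Taking $K$ to be a cone gives the generalized polynomial complementarity problem [5, 9].

For cones, Ling, Ling and He [5, Theorem 3.1] obtained a nonempty compact solution set from an exceptional regularity condition, together with positive definiteness when the degrees differ. Nghi, Tam and Tuan-Anh [6, Theorem 3.4] weakened the regularity condition and allowed any nonempty closed convex set. Their proof is the only one of the full theorem that we know. Like the proof in [5], it starts from the alternative between a solution and an exceptional family of elements, which rests on degree theory (see [10]). It bounds the rescaled multipliers of such a family in three separate cases and passes to the limit. A further limit argument then bounds the solution set. Exceptional families are also the tool in the later work [7] on vector problems.

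In this paper, we prove the theorem of [6] by another route. We shrink $\mathbb R^n$ to the open unit ball and rescale $F$ and $G$, each according to its own degree. The problem becomes an equation $\Phi=0$ that extends continuously to the closed ball, and the degrees play no further part. On the boundary sphere we move the two leading terms toward the identity, using one parameter for each. The three cases of the theorem are then three paths across the parameter square: the diagonal and the two routes along the sides.

Several ingredients come from earlier work. The projection equation for a pair of maps is studied by Pang and Yao [8]. Homotopy arguments for the leading terms appear in Gowda [2] and in Pham and Nguyen [9]. The deformation of $K$ into its recession cone, with continuously varying projections, is an idea of Gowda and Sossa [3]. Degree methods for pairs of maps are developed further in [11, 12]. Homogenizing on a ball is a form of the classical Poincaré compactification. Our contribution is to combine this compactification with the two-parameter deformation, so that no estimate on solutions is needed.

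Section 2 proves the two auxiliary facts that we use. Subsection 3.1 recalls the regular condition, Subsection 3.2 proves the theorem, and Subsection 3.3 draws two consequences from the proof.

## 2 Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$, let $\mathbb S$ be its boundary, and let $I$ be the identity map. For integers $m,l\ge2$, write

$$F(x)=\sum_{r=2}^m\mathcal A^{(r)}x^{r-1}+a,\qquad G(x)=\sum_{r=2}^l\mathcal B^{(r)}x^{r-1}+b.$$

Here $a,b\in\mathbb R^n$, and $\mathcal A^{(r)}x^{r-1}$, $\mathcal B^{(r)}x^{r-1}$ are the homogeneous maps of degree $r-1$ given by tensors of order $r$. The leading terms are $F^\infty(x):=\mathcal A^{(m)}x^{m-1}$ and $G^\infty(x):=\mathcal B^{(l)}x^{l-1}$. Put $\mathcal A^{(m)}x^m:=\langle F^\infty(x),x\rangle$ and $\mathcal B^{(l)}x^l:=\langle G^\infty(x),x\rangle$. Either tensor is *positive definite* if its form is positive at every $x\ne0$.

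The projection $P_D$ onto a nonempty closed convex set $D$ is $1$-Lipschitz and satisfies

$$u=P_D(u-v)\iff u\in D\ \text{ and }\ \langle v,y-u\rangle\ge0\quad\forall y\in D\tag{2.1}$$

(see [1]). If $D$ is a cone, with dual cone $D^*:=\{v:\langle v,y\rangle\ge0\ \forall y\in D\}$, then testing with $y=0$ and $y=2u$ shows that (2.1) is equivalent to

$$u\in D,\qquad v\in D^*,\qquad\langle u,v\rangle=0.\tag{2.2}$$

The *recession cone* of $K$ is the closed convex cone

$$K^\infty:=\{d\in\mathbb R^n:\ y+\lambda d\in K\ \ \forall y\in K,\ \forall\lambda\ge0\}.$$

Set $K_\varepsilon:=\varepsilon K$ for $\varepsilon>0$, and $K_0:=K^\infty$. The following lemma is known (cf. [3]). We prove it to keep the argument self-contained.

**Lemma 2.1.** *The map $(\varepsilon,w)\mapsto P_{K_\varepsilon}(w)$ is continuous on $[0,\infty)\times\mathbb R^n$.*

*Proof.* All projections are $1$-Lipschitz, so it suffices to fix $w$ and show that $p_\varepsilon:=P_{K_\varepsilon}(w)$ is continuous in $\varepsilon$. For $\varepsilon>0$, this follows from $p_\varepsilon=\varepsilon P_K(w/\varepsilon)$.

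Now let $\varepsilon\downarrow0$. For $y\in K$ and $d\in K^\infty$ we have $\varepsilon y+d\in\varepsilon K$, so

$$\|w-p_\varepsilon\|\le\|w-\varepsilon y-d\|.$$

Hence $p_\varepsilon$ stays bounded, and each cluster point $p$ satisfies $\|w-p\|\le\|w-d\|$ for all $d\in K^\infty$. Also $p\in K^\infty$: for $y\in K$ and $\lambda\ge0$, the point $y+\lambda p$ is a limit of points $(1-\lambda\varepsilon)y+\lambda\varepsilon(p_\varepsilon/\varepsilon)$, which lie in $K$ once $\lambda\varepsilon\le1$. Thus $p=p_0$. □

Brouwer's theorem states that every continuous map $\mathbb B\to\mathbb B$ has a fixed point. We use it in the following classical form.

**Proposition 2.2.** *Let $\Phi:\mathbb B\to\mathbb R^n$ and $H:\mathbb S\times[0,1]\to\mathbb R^n\setminus\{0\}$ be continuous, with $H(h,0)=\Phi(h)$ and $H(h,1)=h$ for all $h\in\mathbb S$. Then $\Phi$ has a zero.*

*Proof.* Put $\Psi(z):=\Phi(2z)$ for $\|z\|\le\frac12$ and $\Psi(z):=H(z/\|z\|,\,2\|z\|-1)$ for $\frac12\le\|z\|\le1$. If $\Phi$ had no zero, then $-\Psi/\|\Psi\|$ would be a continuous map $\mathbb B\to\mathbb S$ equal to $-I$ on $\mathbb S$. Such a map has no fixed point, contrary to Brouwer's theorem. □

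## 3 Main existence results

### 3.1 The regular condition

Let $\delta_{p,q}$ equal $1$ when $p\ge q$ and $0$ otherwise.

**Definition 3.1** ([6, Definition 3.1])**.** The problem $\mathrm{GPVI}(F,G,K)$ is *regular* if

$$\mathrm{SOL}(F^\infty+\delta_{l,m}\rho I,\ G^\infty+\delta_{m,l}\rho I,\ K^\infty)=\{0\}\qquad\forall\rho\ge0.$$

**Remark 3.2.** The unknown in this definition ranges over all of $\mathbb R^n$, as it does in the proof in [6]. The reformulation [6, (3.2)] restricts it to $K^\infty$, but the theorem would be false under that reading. For $n=1$, $K=\{0\}$ and $F(x)=G(x)=x^2+1$, the restricted condition is vacuous, $m=l$, and there is no solution.

### 3.2 Existence and compactness under the regular condition

**Theorem 3.3** ([6, Theorem 3.4])**.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $\mathrm{GPVI}(F,G,K)$ be regular. Assume one of the following:*

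(i) *$m=l$;*

(ii) *$m>l$ and $\mathcal A^{(m)}$ is positive definite;*

(iii) *$m<l$ and $\mathcal B^{(l)}$ is positive definite.*

*Then $\mathrm{SOL}(F,G,K)$ is nonempty and compact.*

*Proof.* **Step 1: An equation on the ball.** For $z\in\mathbb B$ put $\tau:=1-\|z\|$. On the open ball define

$$f(z):=\tau^{m-1}F(z/\tau),\qquad g(z):=\tau^{l-1}G(z/\tau).$$

These are polynomials in $(z,\tau)$, so they extend continuously to $\mathbb B$, with $f=F^\infty$ and $g=G^\infty$ on $\mathbb S$. By Lemma 2.1, the map

$$\Phi(z):=g(z)-P_{K_{\tau^{l-1}}}\big(g(z)-f(z)\big)$$

is continuous on $\mathbb B$. For $\|z\|<1$ and $x=z/\tau$, (2.1) shows that $\Phi(z)=0$ exactly when

$$\tau^{l-1}G(x)\in\tau^{l-1}K\quad\text{and}\quad\tau^{m+l-2}\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K.$$

Hence the homeomorphism $z\mapsto z/(1-\|z\|)$ of the open ball onto $\mathbb R^n$ carries the interior zeros of $\Phi$ onto $\mathrm{SOL}(F,G,K)$.

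**Step 2: A deformation on the sphere.** For $(s,t)\in[0,1]^2$ and $h\in\mathbb S$, put

$$f_s(h):=(1-s)F^\infty(h)+sh,\qquad g_t(h):=(1-t)G^\infty(h)+th,$$

$$\Phi_{s,t}(h):=g_t(h)-P_{K^\infty}\big(g_t(h)-f_s(h)\big).$$

This is continuous in $(s,t,h)$, and on $\mathbb S$ we have $\Phi_{0,0}=\Phi$ and $\Phi_{1,1}=I$. Call $(s,t)$ *admissible* if $\Phi_{s,t}$ has no zero on $\mathbb S$. By (2.2), $h$ is a zero exactly when

$$g_t(h)\in K^\infty,\qquad f_s(h)\in(K^\infty)^*,\qquad\langle f_s(h),g_t(h)\rangle=0.\tag{3.1}$$

For $s,t<1$, dividing $f_s$ by $1-s$ and $g_t$ by $1-t$ turns (3.1) into

$$h\in\mathrm{SOL}\Big(F^\infty+\frac{s}{1-s}I,\ G^\infty+\frac{t}{1-t}I,\ K^\infty\Big).\tag{3.2}$$

So regularity makes $(\delta_{l,m}\theta,\delta_{m,l}\theta)$ admissible for $0\le\theta<1$. On the sides $t=1$ and $s=1$, the inner product in (3.1) equals, respectively,

$$(1-s)\,\mathcal A^{(m)}h^m+s\qquad\text{and}\qquad(1-t)\,\mathcal B^{(l)}h^l+t.\tag{3.3}$$

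So the whole side $t=1$ is admissible in case (ii), and the whole side $s=1$ is admissible in case (iii). The corner $(1,1)$ is always admissible. We therefore have a polygonal path of admissible points:

| Case | Path |
|---|---|
| (i) | $(0,0)\to(1,1)$ |
| (ii) | $(0,0)\to(0,1)\to(1,1)$ |
| (iii) | $(0,0)\to(1,0)\to(1,1)$ |

**Step 3: Conclusion.** Parametrize the path by $\gamma:[0,1]\to[0,1]^2$. Proposition 2.2, with $H(h,\theta):=\Phi_{\gamma(\theta)}(h)$, gives a zero of $\Phi$. The zero set of $\Phi$ is closed in $\mathbb B$, and it misses $\mathbb S$ because $(0,0)$ is admissible. It is thus a nonempty compact subset of the open ball. By Step 1, $\mathrm{SOL}(F,G,K)$ is nonempty and compact. □

**Remark 3.4.** The only limit argument above is Lemma 2.1, which involves neither $F$ nor $G$. The multipliers of an exceptional family, and the three arguments that bound them in [6], do not appear. The case distinction is reduced to choosing a row of the table, and boundedness of the solution set needs no separate argument.

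The next example shows what goes wrong if positive definiteness is omitted.

**Example 3.5.** Let $n=1$, $K=\mathbb R$, $F(x)=x^2+1$ and $G(x)=x$, so that $m=3$ and $l=2$. The problem is regular, since $F^\infty(x)=x^2$ vanishes only at $0$, but it has no solution. Here (3.1) reads $(1-s)+sh=0$ with $h=\pm1$. The inadmissible points form the segment $s=\frac12$, which separates $(0,0)$ from $(1,1)$.

### 3.3 Further consequences and the case where $K$ is bounded

The hypotheses of Theorem 3.3 were used only to supply a path. The same proof therefore gives the following result, in which $m$ and $l$ are not compared.

**Corollary 3.6.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $m,l\ge2$. If a continuous path of admissible points joins $(0,0)$ to $(1,1)$, then $\mathrm{SOL}(F,G,K)$ is nonempty and compact. Such a path exists under each of the following conditions:*

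(a) *$\mathrm{SOL}(F^\infty+\rho I,G^\infty+\rho I,K^\infty)=\{0\}$ for all $\rho\ge0$;*

(b) *$\mathrm{SOL}(F^\infty,G^\infty+\rho I,K^\infty)=\{0\}$ for all $\rho\ge0$, and $\mathcal A^{(m)}h^m>0$ for all $h\in K^\infty\setminus\{0\}$;*

(c) *$\mathrm{SOL}(F^\infty+\rho I,G^\infty,K^\infty)=\{0\}$ for all $\rho\ge0$, and $\mathcal B^{(l)}h^l>0$ for all $h\in(K^\infty)^*\setminus\{0\}$.*

*Proof.* Steps 1 and 3 prove the first assertion. For (a), (b) and (c), take the paths in rows (i), (ii) and (iii) of the table, respectively. Their points with $s,t<1$ are admissible by (3.2), and $(1,1)$ is always admissible. By (3.1), a zero $h$ on the side $t=1$ lies in $K^\infty$, and a zero on the side $s=1$ lies in $(K^\infty)^*$. Thus (3.3) excludes the former under (b) and the latter under (c). □

**Remark 3.7.** Cases (i), (ii) and (iii) of Theorem 3.3 are contained in (a), (b) and (c), respectively. Corollary 3.6 may overlap with the degree-theoretic results of [11, 12]. We record it as a by-product of the proof and claim no priority for it.

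We also recover the Hartman–Stampacchia type theorem [6, Theorem 3.11]. A real number $\lambda$ is a *Z-eigenvalue* of $\mathcal B^{(l)}$ if $G^\infty(h)=\lambda h$ for some $h\in\mathbb S$.

**Corollary 3.8.** *If $K$ is nonempty, compact and convex, and every Z-eigenvalue of $\mathcal B^{(l)}$ is positive, then $\mathrm{SOL}(F,G,K)$ is nonempty and compact.*

*Proof.* Here $K^\infty=\{0\}$, so the positivity requirement in Corollary 3.6(b) is vacuous. A nonzero $x\in\mathrm{SOL}(F^\infty,G^\infty+\rho I,\{0\})$ with $\rho\ge0$ would satisfy $G^\infty(x)=-\rho x$. This would give the Z-eigenvalue $-\rho\|x\|^{2-l}\le0$. Hence (b) holds. □

## Conclusion

We have proved the existence and compactness theorem of Nghi, Tam and Tuan-Anh, under its original hypotheses, by applying Brouwer's theorem to one continuous map on the closed unit ball (Theorem 3.3). The hypotheses serve only to provide an admissible path across a square, and any such path gives the same conclusion (Corollary 3.6).
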